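\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Weighted Sampling Without Replacement\\ with Few Rewrites}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Braverman, Ostrovsky and Vorsanger (IPL 2015) introduced Cascade Sampling,
which keeps an ordered weighted sample without replacement in $k$ slots.
A new element may push an old one out of its slot, the old one may push out
another, and so on. We ask how many of these changes are necessary.

We alter one probability in their algorithm and obtain an exact sampler, the
Lazy Cascade. On any stream fixed in advance with weights in $[1,R]$, an
element that enters the sample causes
$O(\min\{k,\,1+\sqrt{\log R\,\log (kR)}\})$ slots to be rewritten in
expectation. For all $k$ and $R$ there is a stream of length $k$ on which every
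exact sampler pays this much per element, up to a constant. Thus for $R=2$ the
worst-case answer is $\Theta(\sqrt{\log k})$. Moreover, at every arrival of
every fixed stream with positive weights, the expected number of rewrites is
within a factor $O(\log\log k)$ of the least that any exact sampler can achieve.
\end{abstract}

\section{Introduction}

A \emph{weighted sample without replacement} is an ordered object. Its first
entry is drawn in proportion to weight, its second is drawn in the same way from
what remains, and so on. The order matters when the sample is displayed as a
ranked list, when its $i$-th entry is assigned to the $i$-th machine, or when
each user reads a prefix of a different length. In these settings every
position that receives a new element has a price.

When an element arrives, the sample need only change by one element as a set.
Its positions are another matter. If the sample is sorted by the random keys of
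Efraimidis and Spirakis \cite{es}, then everything behind the new element moves.
The Cascade Sampling of Braverman, Ostrovsky and Vorsanger \cite{bov} behaves
differently: a displaced element travels down the array, and the slots that it
passes keep their contents. This suggests a question.
\emph{How many slots does a cascade have to change?}

We determine the worst-case answer up to a constant factor. The algorithm that
attains it is also within a factor $O(\log\log k)$ of optimal on each
individual input.

\subsection{Related Work}

For equal weights the answer is classical. Reservoir sampling and the online
form of the Fisher--Yates shuffle change at most two slots per arrival (see
Knuth \cite{knuth} and Vitter \cite{vitter}). Both rely on the symmetry between
positions, which unequal weights destroy.

The closest work to ours is \cite{bov}, from which we take the idea of passing
one displaced element along the slots. Its goal is to avoid loss of precision,
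and it does not count changed slots. Gnedin \cite{gnedin} collects
constructions of weighted random orders and relates them to the algorithms of
Fisher and Yates. H\"ubschle-Schneider and Sanders \cite{hs} generate weighted
permutations of a static set efficiently.

Stability has been studied for unordered samples. The reservoirs of Chao
\cite{chao} and Cohen et al.\ \cite{varopt} replace at most one element per
arrival, for other distributions than ours. Cohen, Cormode, Duffield and Lund
\cite{stable} trade the quality of a weighted sample against the size of the set
difference between consecutive samples. We know of no earlier bounds on the
number of positions that must change in an ordered weighted sample.

Two of our tools are borrowed. The exchange rule is a Metropolis step
\cite{metropolis}, which is known to move as often as reversibility permits
\cite{peskun}. The approximation of the draw made at time $t$ by the
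distribution proportional to $w(b)e^{-w(b)t}$ comes from the asymptotic theory
of successive sampling; see Ros\'en \cite{rosen} and Borga, Chatterjee and
Diaconis \cite{bcd}.

\subsection{Results}

Streams are fixed in advance and weights are positive. Put
\[
\Phi(k,R)=\min\Big\{k,\ 1+\sqrt{\ln R\cdot\ln(ekR)}\Big\}.
\]
Our algorithm, the Lazy Cascade, maintains an exact ordered sample with $O(k)$
memory and $O(k)$ time per element. We prove the following.
\begin{enumerate}
\item If the weights lie in $[1,R]$, an arrival rewrites $O(\Phi(k,R))$ slots in
expectation, even conditioned on entering the sample (Theorem~\ref{th:upper}).
\item On some stream of $k$ elements with weights in $[1,R]$, every exact
sampler makes $\Omega(k\,\Phi(k,R))$ rewrites in expectation
(Theorem~\ref{th:lower}).
\item For arbitrary weights and any stream length, the expected cost of each
arrival is $O(\log\log k)$ times the optimum for that arrival
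(Theorem~\ref{th:instance}).
\end{enumerate}
In the last two results the competitor may have unlimited memory and may know
the whole stream. For comparison, let the last of $k$ elements of equal weight
arrive. A list sorted by keys rewrites $(k+1)/2$ slots in expectation, Cascade
Sampling rewrites $1+\frac12+\dots+\frac1k$, and the Lazy Cascade rewrites at
most two.

The Lazy Cascade reads the weights, so it is not a black-box reduction in the
sense of \cite{bov}. It still loses no precision. For integer weights, each
probability it uses is a ratio of integers no larger than the total weight.

\subsection{Intuition}

Suppose that a displaced element $z$ reaches a slot holding $x$, and that the
elements outside the earlier slots have total weight $V$. Cascade Sampling
exchanges the two with probability $w(z)/V$. Much of this work cancels, since
in other runs $x$ is the traveller and replaces $z$. We keep only the difference
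between the two flows.

As a result, a displaced element replaces only lighter ones. The logarithm of
the travelling weight can fall by at most $\ln R$ in total, so few exchanges
make it fall a lot. Exchanges that make it fall a little are unlikely. Balancing
these facts gives the square root. The lower bound uses streams in which
successive blocks of slots are dominated by lighter and lighter elements. A new
heavy element moves every boundary between blocks.

\section{Definitions}

Every element $b$ has a weight $w(b)>0$, and $w(U)=\sum_{b\in U}w(b)$. For an
ordering $\pi$ of a finite set let $W_i(\pi)=\sum_{j\ge i}w(\pi_j)$. We write
$y^+=\max\{y,0\}$.

\begin{definition}
A \emph{\textbf{ranking}} of $U$ is a random ordering of $U$ with distribution
\begin{equation}\label{eq:law}
P(\pi)=\prod_i \frac{w(\pi_i)}{W_i(\pi)}.
\end{equation}
A \emph{\textbf{$k$-sample without replacement}} from $U$ is an array of $k$
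slots holding the first $\min\{k,|U|\}$ entries of a ranking, in order, with any
remaining slots empty.
\end{definition}

Let $\pi$ have $z,x$ in positions $i,i+1$, let $\pi'$ be $\pi$ with these
entries transposed, and let $V=W_i(\pi)$. Then
\begin{equation}\label{eq:ratio}
\frac{P(\pi')}{P(\pi)}=\frac{V-w(z)}{V-w(x)}.
\end{equation}

\begin{definition}
A \emph{\textbf{stream}} is a fixed sequence of distinct weighted elements. An
algorithm \emph{\textbf{maintains}} a $k$-sample if, after each arrival, its
array is distributed as a $k$-sample without replacement from the elements seen
so far. A slot is \emph{\textbf{rewritten}} by an arrival if its contents before
and after the arrival differ.
\end{definition}

Throughout, $S$ is the set of elements seen so far and $a$ is the next element.
We put $T=S\cup\{a\}$, $n=|S|$ and $\ell=\min\{k,n\}$. We say that $a$ is
\emph{admitted} if it belongs to the new sample.

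\begin{definition}
$\OPT=\OPT(S,a,k)$ is the minimum, over all couplings of a $k$-sample from $S$
and a $k$-sample from $T$, of the expected number of slots in which they differ.
\end{definition}

Every algorithm that maintains a $k$-sample pays at least $\OPT$ in expectation
for the arrival of $a$. Clearly $\OPT\ge P(a\text{ is admitted})$.

In the analysis we use the keys of \cite{es} in exponential form. Give each
element $b$ an independent exponential \emph{clock} $\xi_b$ of rate $w(b)$, and
say that $b$ \emph{rings} at time $\xi_b$. The elements of any set, in the order
in which they ring, form a ranking. When the ranking $X$ of $S$ is generated in
this way, $\tau_j$ denotes the clock of $X_j$. Finally, let
\[
\varphi(t)=P(\xi_a\le t)=1-e^{-w(a)t}.
\]
This function is increasing and concave, and $\varphi(0)=0$.

\section{The Lazy Cascade}\label{sec:lazy}

We first describe the update of a full ranking $X=(X_1,\dots,X_n)$ of $S$. Define
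\[
r(z,x,V)=\frac{(w(z)-w(x))^+}{V-w(x)}.
\]
Start with $Z_0=a$. For $i=1,\dots,n$ put $V_i=w(T)-\sum_{j<i}w(Y_j)$ and
\[
q_i=\begin{cases} w(a)/V_i, & \text{if } Z_{i-1}=a;\\
r(Z_{i-1},X_i,V_i), & \text{otherwise.}\end{cases}
\]
Since $V_i\ge w(Z_{i-1})+w(X_i)$, we have $q_i\in[0,1]$. With fresh randomness,
set
\[
(Y_i,Z_i)=\begin{cases}(Z_{i-1},X_i), & \text{w.p. } q_i
\text{ (an \emph{exchange})};\\
(X_i,Z_{i-1}), & \text{otherwise.}\end{cases}
\]
At the end set $Y_{n+1}=Z_n$. Let $\rho$ be the position of $a$ in $Y$.

\begin{lemma}\label{lm:correct}
$Y$ is a ranking of $T$. Moreover, let $\Pi$ be a ranking of $T$, with $a$ in
position $\rho(\Pi)$. For every $i\le n$ and every function $F$,
\begin{equation}\label{eq:stationary}
\E\big[\one_{\rho<i}\,F(Z_{i-1},X_i,V_i)\big]
=\E\big[\one_{\rho(\Pi)<i}\,F(\Pi_i,\Pi_{i+1},W_i(\Pi))\big].
\end{equation}
\end{lemma}

\begin{proof}
Let $\Pi^0$ be $X$ with $a$ inserted in position $\rho$ and the later entries
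shifted. As long as $Z_{j-1}=a$ we have $V_j=W_j(X)+w(a)$. Hence, with
$W_{n+1}(x)=0$,
\[
P(X=x,\ \rho=s)=\prod_{j\le n}\frac{w(x_j)}{W_j(x)}\cdot
\prod_{j<s}\frac{W_j(x)}{W_j(x)+w(a)}\cdot\frac{w(a)}{W_s(x)+w(a)}.
\]
After cancellation this is (\ref{eq:law}) for the resulting ordering of $T$. So
$\Pi^0$ is a ranking.

For $1\le i\le n$ let $\Pi^i=\Pi^0$ if $i\le\rho$, and let
$\Pi^i=(Y_1,\dots,Y_i,Z_i,X_{i+1},\dots,X_n)$ if $i\ge\rho$. The two definitions
agree at $i=\rho$, and $\Pi^n=Y$. Consider the step from $\Pi^{i-1}=\pi$ to
$\Pi^i$. If $a$ is not among the first $i-1$ entries of $\pi$, nothing changes.
Otherwise
\begin{equation}\label{eq:state}
(Z_{i-1},X_i,V_i)=(\pi_i,\pi_{i+1},W_i(\pi)).
\end{equation}
In this case an exchange gives $\Pi^i=\pi$, and the absence of an exchange gives
the ordering $\pi'$ with entries $i$ and $i+1$ transposed. By (\ref{eq:ratio})
the latter has probability $1-q_i=\min\{1,P(\pi')/P(\pi)\}$.

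The position of $a$ is the same in $\pi$ and $\pi'$. Thus, if $\Pi^{i-1}$ is a
ranking, the step moves mass $\min\{P(\pi),P(\pi')\}$ in each direction between
them, and $\Pi^i$ is a ranking too. By induction all $\Pi^i$ are rankings, and
(\ref{eq:stationary}) follows from (\ref{eq:state}). \qed
\end{proof}

\section{Resulting Algorithm and Upper Bound}

The first $k$ steps of the construction use only $X_1,\dots,X_k$, $a$ and the
total weight. They therefore give a streaming algorithm.

\begin{algorithm}[H]
\caption{Lazy Cascade}
\emph{Input: a stream of weighted elements}\\
\emph{Output: after each arrival, a $k$-sample without replacement
$(Y_1,\dots,Y_k)$}
\begin{enumerate}
\item $W\gets0$, $\ell\gets0$.
\item For each arriving element $a$:
 \begin{enumerate}
 \item $W\gets W+w(a)$, $V\gets W$, $z\gets a$.
 \item For $i=1,\dots,\ell$:
  \begin{enumerate}
  \item If $z=a$ then $q\gets w(a)/V$, else
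        $q\gets (w(z)-w(Y_i))^+/(V-w(Y_i))$.
  \item With probability $q$ exchange $z$ and $Y_i$.
  \item $V\gets V-w(Y_i)$.
  \end{enumerate}
 \item If $\ell<k$ then $\ell\gets\ell+1$ and $Y_\ell\gets z$.
 \end{enumerate}
\end{enumerate}
\end{algorithm}

Let $D$ be the number of exchanges in steps $i$ with $\rho<i\le\ell$. An
admitted element causes at most $2+D$ rewrites: its own slot, these exchanges,
and possibly a newly filled slot. An element that is not admitted causes none.

\begin{theorem}\label{th:upper}
The Lazy Cascade maintains a $k$-sample without replacement with $O(k)$ memory
and $O(k)$ operations per element. If all weights lie in $[1,R]$, then for every
arrival the expected number of rewrites, conditioned on admission, is at most
\[
\min\Big\{k,\ 2+\sqrt{2\ln R\cdot\ln(ekR)}\Big\}.
\]
\end{theorem}

\begin{proof}
The resource bounds are immediate. For correctness, view the current array as
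the beginning of a ranking of $S$ and apply Lemma~\ref{lm:correct}.

For an exchange counted by $D$ let $\delta_i=\ln(w(Z_{i-1})/w(Z_i))>0$. These
numbers telescope, so their sum is at most $\ln R$. By the Cauchy--Schwarz
inequality,
\[
D^2\le \ln R\cdot\sum 1/\delta_i .
\]
Suppose that $\delta=\ln(w(z)/w(x))>0$ and $V\ge w(z)+w(x)$. Then
$w(z)-w(x)\le\min\{1,\delta\}\,w(z)$ and $V-w(x)\ge V/2$, so
\begin{equation}\label{eq:r}
r(z,x,V)\le 2\min\{1,\delta\}\,\frac{w(z)}{V}.
\end{equation}
Together with (\ref{eq:stationary}) this gives
\[
\E\sum\frac1{\delta_i}\le
2\,\E\Big[\one_{\rho(\Pi)\le k}\sum_{i\le\ell}\frac{w(\Pi_i)}{W_i(\Pi)}\Big].
\]
For $i<\ell$ the $i$-th term is at most $\ln(W_i/W_{i+1})$, and the last term is
at most $1$. Also $W_1/W_\ell\le 1+(\ell-1)R\le kR$. So the inner sum is at most
$\ln(ekR)$, and
\[
\E[D^2]\le 2\ln R\cdot\ln(ekR)\cdot P(a\text{ is admitted}).
\]
The theorem follows from Jensen's inequality. \qed
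\end{proof}

\section{A Matching Lower Bound}

Call $B\subseteq S$ \emph{light} if each element of $B$ weighs less than each
element of $S\setminus B$. The next lemma says that slots must be rewritten
wherever the sample passes from heavy elements to light ones.

\begin{lemma}\label{lm:cross}
Let $B$ be light, $1\le s<s'\le\ell$ and $t\ge0$. Under any coupling of the old
and new samples, the expected number of rewritten slots in $(s,s']$ is at least
\[
\varphi(t)\,\big[P(X_{s'}\in B)-P(X_s\in B)-P(\tau_{s'}\le t)\big].
\]
\end{lemma}

\begin{proof}
The number of rewritten slots in $(s,s']$ is at least the decrease in the number
of elements of $B$ held there. The expected decrease does not depend on the
coupling, so we compute it with common clocks. The first $s$ slots then lose an
element of $B$ exactly when $\xi_a<\tau_s$ and $X_s\in B$, and they never gain
one. The expected decrease in $(s,s']$ is therefore $\E\,g(\xi_a)$, where
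\[
g(u)=P(\tau_{s'}>u,\ X_{s'}\in B)-P(\tau_s>u,\ X_s\in B).
\]
For $u\le t$ the value $g(u)$ is at least the bracket in the statement. It
remains to show that $g(u)\ge0$ for all $u$.

By (\ref{eq:ratio}), two adjacent entries of a ranking are at least as likely to
have the heavier one first. Hence the probability that position $i$ holds an
element of $B$ is nondecreasing in $i$. Now condition on the history up to time
$u$, on the event $\tau_s>u$. The elements that have not rung form a ranking,
which contains positions $s$ and $s'$. Thus
$P(\tau_s>u,X_{s'}\in B)\ge P(\tau_s>u,X_s\in B)$, and $g(u)\ge0$. \qed
\end{proof}

\begin{theorem}\label{th:lower}
There is a constant $c>0$ such that for all $k\ge1$ and $R\ge1$ there is a
stream of $k$ elements, with weights in $[1,R]$, on which every algorithm that
maintains a $k$-sample makes at least $c\,k\,\Phi(k,R)$ rewrites in expectation.
\end{theorem}

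\begin{proof}
Each of the $k$ arrivals fills a slot. We may thus assume that $\Phi$, and hence
$k$, exceeds a large constant. We construct a stream of at most $k$ elements in
which $\Omega(k)$ arrivals have $\OPT=\Omega(\Phi)$, and pad it arbitrarily. Let
$A=1000$.

\smallskip\noindent\emph{Case 1: $R\le k^2$.} Put $R'=\min\{R,k\}$ and
\[
\delta=\sqrt{\ln R'/\ln k}\in(0,1],\qquad
d=\lfloor\delta\ln k/25\rfloor=\Omega(\Phi).
\]
There are $d$ classes of elements. Those of class $j$ have weight
$v_j=(1+\delta)^{d-j}$, which lies in $[1,R']$. Define times by $t_1=0$ and
$t_{j+1}=t_j+2\ln A/(\delta v_{j+1})$. Define functions $f_j(t)=c_je^{-v_jt}$ by
the conditions $c_1=k/3$ and $f_{j+1}(t_j)=f_j(t_j)/A$, and let
$\lambda_j=f_j(t_j)$.

The ratio $f_{j+1}/f_j$ is increasing, and it equals $1/A$ at $t_j$ and $A$ at
$t_{j+1}$. Hence $f_i(t_j)\le A^{-|i-j|}\lambda_j$, and
\begin{equation}\label{eq:dominate}
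\sum_{i\ne j}f_i(t_j)\le \frac{2\lambda_j}{A-1}.
\end{equation}
Also $\lambda_{j+1}=A^{-1-2/\delta}\lambda_j$, so
$c_j\ge\lambda_j\ge(k/3)A^{-3d/\delta}\ge k^{1/6}/3\ge A$.

The stream has $\lceil c_j\rceil$ elements of each class $j\ge2$, followed by
$\lfloor2c_1\rfloor$ elements of class $1$. Its length is at most $k$ by
(\ref{eq:dominate}) with $j=1$. For at least $k/3-2$ arrivals of class $1$, the
set $S$ has between $c_j$ and $2c_j$ elements of every class $j$. Fix such an
arrival.

Consider the elements of $S$ that have not rung by time $t_j$. The number from
class $j$ is binomial with mean at least $\lambda_j$. By Chebyshev's inequality
it is below $\lambda_j/2$ with probability at most $4/A$. The expected number
from other classes is at most $4\lambda_j/(A-1)$. There are at least
$\lambda_j/5$ positions $s$ with $\lambda_j/4<n+1-s\le\lambda_j/2$. Each
satisfies $P(\tau_s\le t_j)\le4/A$, and by averaging one of them, $s_j$,
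satisfies
\[
P(X_{s_j}\text{ is not of class }j)\le\frac4A+\frac{20}{A-1}<\frac1{40}.
\]
We have $s_1<\dots<s_d$, since $\lambda_{j+1}\le\lambda_j/A$. Apply
Lemma~\ref{lm:cross} to $(s_j,s_{j+1}]$, with $t=t_{j+1}$ and with $B$ the union
of the classes after $j$. As $\varphi(t_{j+1})\ge1-A^{-2}$, the bound exceeds
$1/2$. Thus $\OPT\ge(d-1)/2$.

\smallskip\noindent\emph{Case 2: $R>k^2$.} Put
$d=\lfloor\min\{k/2,\ \ln R/14\}\rfloor=\Omega(\Phi)$, so that
$A^d\le\sqrt R\le R/k$. The stream has elements $b_1,\dots,b_d$ with
$w(b_j)=A^{d-j}$, followed by $\lfloor k/2\rfloor$ elements of weight $R$.
Consider an arrival of weight $R$ preceded by $h$ others of that weight. An
element $x$ rings before $z$ with probability at most $w(x)/w(z)$, so
\[
P(X_{h+j}\ne b_j)\le \frac{kA^{d-1}}{R}+\frac2{A-1}\le\frac4A .
\]
The event $\tau_{h+j}\le1/R$ requires some $b_i$ to ring by time $1/R$, and has
probability at most $2/A$. Apply Lemma~\ref{lm:cross} to $(h+j,h+j+1]$ with
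$B=\{b_{j+1},\dots,b_d\}$ and $t=1/R$. The bound is at least
$(1-1/e)(1-10/A)>1/2$. Again $\OPT\ge(d-1)/2$. \qed
\end{proof}

\section{Near-Optimality on Every Stream}

A particular input may allow far fewer than $\Phi(k,R)$ rewrites. We now show
that the Lazy Cascade nearly matches the optimum for each input.

\begin{theorem}\label{th:instance}
There is a constant $C$ such that for all $k$, $S$, $a$ and all positive
weights, the expected number of slots rewritten by the Lazy Cascade on the
arrival of $a$ is at most $C\,(1+\ln\ln(ek))\cdot\OPT(S,a,k)$.
\end{theorem}

The expected cost is at most $2\,\OPT+\E D$, so it suffices to bound $\E D$. We
may assume $\ell\ge2$, since otherwise $D=0$. Below, $C$ and the constants in
$O(\cdot)$ are absolute, and $C$ may change from line to line.

Let $N(t)$ be the number of elements of $S$ that ring by time $t$. Put
\[
m(t)=\E N(t),\qquad h_t(b)=w(b)e^{-w(b)t},\qquad
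H(t)=m'(t)=\sum_{b\in S}h_t(b),
\]
and let $M(t)=tH(t)$ and $Q(t)=P(\tau_\ell>t)$. For the distribution
$p_t=h_t/H(t)$ on $S$, define
\[
\mu(t)=\sum_b p_t(b)w(b),\qquad
\gamma(t)=\sum_{z,x}p_t(z)p_t(x)\,(w(z)-w(x))^+ .
\]
Since $1-e^{-y}\le y$, we have $\mathrm{Var}\,N(t)\le M(t)$. Differentiation
gives $(\ln H)'=-\mu$ and $\mu'=-\mathrm{Var}_{p_t}(w)\le0$. Consequently
\begin{equation}\label{eq:growth}
m(t+u)-m(t)\ge uH(t)/e\qquad\text{for }0\le u\le1/\mu(t).
\end{equation}
It also gives, for every light set $B$,
\begin{equation}\label{eq:drift}
\frac{d}{dt}\,p_t(B)=\sum_{z\notin B,\ x\in B}p_t(z)p_t(x)\,(w(z)-w(x))\ge0 .
\end{equation}

\begin{lemma}\label{lm:rate}
We have $\E D=\int_0^\infty\varphi(t)G(t)\,dt$ for a function $G\ge0$ with
\[
\text{\rm(i)}\ \ G\le C\,Q\min\{\mu,H\},\qquad\qquad
\text{\rm(ii)}\ \ G\le C\,(\gamma+\mu^2/H).
\]
\end{lemma}

\begin{proof}
Use (\ref{eq:stationary}) with $F=r$, and generate $\Pi$ and $X$ from common
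clocks. Then $\rho(\Pi)<j+1$ exactly when $\xi_a<\tau_j$, and in that case
$\Pi_{j+1},\Pi_{j+2},\dots$ equal $X_j,X_{j+1},\dots$. Hence
\[
\E D=\E\sum_{j<\ell}\varphi(\tau_j)\,r(X_j,X_{j+1},W_j(X)).
\]
Fix $t$. Among the elements of $S\setminus\{z,x\}$, let $N_{zx}$ count those
that have rung by time $t$, and let $U_{zx}$ be the total weight of the others.
Define $N_z,U_z$ in the same way for $S\setminus\{z\}$. Decomposing the sum
according to $(X_j,X_{j+1},\tau_j)=(z,x,t)$ gives the identity in the lemma, with
\[
G(t)=\sum_{z\ne x}h_t(z)h_t(x)\,
\E\left[\frac{\one_{N_{zx}\le\ell-2}\,(w(z)-w(x))^+}
{(U_{zx}+w(x))(U_{zx}+w(z))}\right].
\]
Write $\psi(u)=m(t+u)-m(t)$. Let $U$ be $U_z$ or $U_{zx}$. In the product below
$b$ ranges over all but at most two elements of $S$, so
\begin{equation}\label{eq:laplace}
\E\,e^{-uU}=\prod_b\big(1-e^{-w(b)t}+e^{-w(b)(t+u)}\big)\le e^{2-\psi(u)} .
\end{equation}

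(i) Bound $r$ by $2w(z)/V$, using (\ref{eq:r}), and sum over $x$. We get
\[
G(t)\le2\sum_z h_t(z)\,\E\left[\one_{N_z\le\ell-2}\,\frac{w(z)}{w(z)+U_z}\right].
\]
The indicator increases with the set of elements that have not rung, and the
fraction decreases. Harris's inequality \cite{harris} states that an increasing
and a decreasing function of independent bits have nonpositive covariance. Also
$P(N_z\le\ell-2)\le P(N(t)\le\ell-1)=Q(t)$. Thus $G(t)\le2Q(t)\Sigma$, where
$\Sigma=\sum_zh_t(z)\E[w(z)/(w(z)+U_z)]\le H(t)$. By (\ref{eq:laplace}) and the
identity $1/y=\int_0^\infty e^{-uy}du$, we also have
\[
\Sigma\le e^2\int_0^\infty\mu(t+u)H(t+u)\,e^{-\psi(u)}\,du\le e^2\mu(t).
\]

(ii) Drop the indicator and apply the same identity to both denominators:
\[
G(t)\le e^2\int_0^\infty\!\!\int_0^\infty\sum_{z,x}h_{t+u}(z)h_{t+v}(x)
(w(z)-w(x))^+\,e^{-\psi(u+v)}\,du\,dv .
\]
Let $\mu,H,\gamma$ denote the values at $t$. On the region $u+v\le1/\mu$ use
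$h_{t+u},h_{t+v}\le h_t$ and (\ref{eq:growth}). This part of the integral is at
most $H^2\gamma\,(e/H)^2=e^2\gamma$. On the rest,
$\psi(u+v)\ge H/(2e\mu)+\psi(v)/2$, and we use $(w(z)-w(x))^+\le w(z)$. Since
\[
\int_0^\infty\sum_z w(z)h_{t+u}(z)\,du=H,\qquad
\int_0^\infty H(t+v)e^{-\psi(v)/2}\,dv\le2,
\]
this part is at most $2He^{-H/(2e\mu)}\le C\mu^2/H$. \qed
\end{proof}

The function $Q$ decreases strictly and continuously from $1$ to $0$. Define
$t^*$ by $Q(t^*)=1/2$. Let $L=C_0\ln(ek)$ and $K=L^4$, where $C_0$ is a
sufficiently large absolute constant. In particular, each error term $O(1/L)$
below is less than $1/100$.

\begin{lemma}\label{lm:facts}
The following hold.
\begin{enumerate}
\item[(a)] $\varphi(t^*)\le2\,\OPT$, and $Q(t)\le2^{1-t/t^*}$ for all $t$.
\item[(b)] $\ell-1\le m(t^*)\le\ell$.
\item[(c)] If $t\le t^*$ and $M(t)\ge1$, then $t\mu(t)\le L$.
\end{enumerate}
\end{lemma}

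\begin{proof}
(a) If $\xi_a\le t^*<\tau_\ell$ then $a$ is admitted, which gives the first
claim. For the second, view each clock as the first point of a Poisson process.
In disjoint intervals of length $t^*$, the events that at least $\ell$ elements
have a point are independent and have probability $1/2$.

(b) Jogdeo and Samuels \cite{js} proved that if a sum of independent Bernoulli
variables has an integer mean, then the mean is a median. Thus $Q(t)\ge1/2$ when
$m(t)=\ell-1$, and $Q(t)\le1/2$ when $m(t)=\ell$. The claim follows by
monotonicity.

(c) We have $t\mu(t)=\sum_b(w(b)t)^2e^{-w(b)t}/M(t)$. The elements with
$w(b)t\le L/2$ contribute at most $L/2$. There are at most $2m(t)\le2k$ other
elements, and each contributes at most $(L/2)^2e^{-L/2}\le1/(2k)$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:instance}]
Call $t\in[0,t^*]$ \emph{dense} if $M(t)\ge K$, and \emph{sparse} if
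$M(t)\le K$. Both sets are closed. We bound $\int\varphi G$ over dense times,
sparse times and times after $t^*$. Each part will be $O(\ln K)\cdot\OPT$, which
proves the theorem.

\medskip\noindent\emph{Step 1: from dense times to slots.}
Let $t$ be dense and put $t^-=t(1-\frac1{100L})$. Then $M(t^-)\ge M(t)/2\ge1$,
so $\mu\le2L/t$ on $[t^-,t]$ by Lemma~\ref{lm:facts}(c). For $u$ in this
interval we get $H(u)\le e^{1/50}H(t)$, and hence $p_u\ge e^{-1/50}p_t$.
Therefore
\begin{equation}\label{eq:slow}
|p_u(B)-p_t(B)|\le 1/50\qquad\text{for all }B\subseteq S,\ u\in[t^-,t].
\end{equation}
Let $I(t)\subseteq\{1,\dots,\ell\}$ be the set of integers in $(m(t^-),m(t)]$.
The length $\Delta$ of this interval satisfies
$\Delta\ge M(t)/(100L)\ge L\sqrt{M(t)}/100$.

The elements that ring during $(t^-,t]$ occupy the positions in
$(N(t^-),N(t)]$. The symmetric difference between this set of positions and
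$I(t)$ has expected size at most $2+\sqrt{M(t^-)}+\sqrt{M(t)}=O(\Delta/L)$. The
expected number of these elements that lie in $B$ is
$\int_{t^-}^tH(u)p_u(B)\,du$, which is within $\Delta/50$ of $\Delta\,p_t(B)$.
So the average of $P(X_s\in B)$ over $s\in I(t)$ is within $1/50+O(1/L)$ of
$p_t(B)$, and the average of $P(\tau_s\le t^-)$ is $O(1/L)$. Thus for every $B$
there are $s,s'\in I(t)$ with
\begin{align}
P(X_s\in B)&\le p_t(B)+1/20,\label{eq:left}\\
P(X_{s'}\in B)-P(\tau_{s'}\le t^-)&\ge p_t(B)-1/20.\label{eq:right}
\end{align}

\noindent\emph{Step 2: the cost of dense times.}
Let $t_1$ be the first dense time, if there is one. Given $t_j$, choose a weight
$\theta_j$ that is a median under $p_{t_j}$, and let
$B_j=\{b\in S:w(b)<\theta_j\}$. Let $t_{j+1}$ be the first dense time after
$t_j$ with $p_t(B_j)\ge3/4$. The medians decrease strictly, so the sequence
stops at some $t_J$. We put $t_{J+1}=\infty$.

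Let $u_j$ be the supremum of the dense times in $[t_j,t_{j+1})$; it is itself
dense. By (\ref{eq:drift}), throughout $[t_j,u_j]$ we have
$p_t(w\ge\theta_j)\ge1/4$ and $p_t(w\le\theta_j)\ge1/2$. Using (\ref{eq:drift})
again, on this interval
\[
\frac{d}{dt}p_t(w<\theta_j)\ge\tfrac14\,\E_{p_t}(\theta_j-w)^+,\qquad
\frac{d}{dt}p_t(w\le\theta_j)\ge\tfrac12\,\E_{p_t}(w-\theta_j)^+ .
\]
It follows that
\[
\int_{t_j}^{u_j}\gamma\,dt\le\int_{t_j}^{u_j}\E_{p_t}|w-\theta_j|\,dt\le6 .
\]
Moreover $\theta_j\le4\mu(u_j)\le4L/u_j$, so $\int_{t_j}^{u_j}\mu\,dt\le4L+6$.
At a dense time $\mu^2/H\le\mu L/K$. By Lemma~\ref{lm:rate}(ii), the integral of
$G$ over the dense times in $[t_j,u_j]$ is $O(1)$. The dense times therefore
contribute at most
\begin{equation}\label{eq:dense}
C\Big(\varphi(t^*)+\sum_{j=2}^J\varphi(t_j)\Big).
\end{equation}

For $j<J$ we have $p_{t_j}(B_j)\le1/2$ and $p_{t_{j+1}}(B_j)\ge3/4$. By
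(\ref{eq:slow}) this forces $t_j<t_{j+1}^-$, so $I(t_j)$ lies entirely to the
left of $I(t_{j+1})$. For $B=B_j$ choose $s\in I(t_j)$ by (\ref{eq:left}) and
$s'\in I(t_{j+1})$ by (\ref{eq:right}). By Lemma~\ref{lm:cross}, every coupling
rewrites at least $\frac3{20}\varphi(t_{j+1}^-)\ge\frac3{40}\varphi(t_{j+1})$
slots of $(s,s']$ in expectation. The intervals for indices $j$ of equal parity
are disjoint. With Lemma~\ref{lm:facts}(a), this shows that (\ref{eq:dense}) is
$O(\OPT)$.

\medskip\noindent\emph{Step 3: the cost of sparse times.}
If $\sigma>0$ is sparse, then
\begin{equation}\label{eq:block}
\int_\sigma^{K^2\sigma}\min\{\mu,H\}\,dt\le3\ln K+1 .
\end{equation}
Indeed, $H(\sigma)\le K/\sigma$, so the integral of $\mu=-(\ln H)'$ over the
part where $H\ge1/(K^2\sigma)$ is at most $3\ln K$. The integral of $H$ over the
rest is at most $1$.

Let $\sigma_0=0$. Given $\sigma_j$, let $\sigma'_j$ be the time at which $m$
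reaches $m(K^2\sigma_j)+3$, or $\infty$ if there is none. Let $\sigma_{j+1}$ be
the first sparse time that is at least $\sigma'_j$. The sequence stops at some
$\sigma_{J'}$, and the intervals $[\sigma_j,\sigma_j']$ cover the sparse times.
The integral of $H$ over $[K^2\sigma_j,\sigma_j']$ is at most $3$. By
(\ref{eq:block}) and Lemma~\ref{lm:rate}(i), the sparse times contribute at most
\begin{equation}\label{eq:sparse}
C\ln K\,\Big(\varphi(t^*)+\sum_{j=1}^{J'}\varphi(\sigma_j)\Big).
\end{equation}

For $j\ge1$ let $S_j=\{b\in S:w(b)\le1/\sigma_j\}$ and $n_j=|S\setminus S_j|$.
Then $w(S_j)\le eH(\sigma_j)\le eK/\sigma_j$ and $n_j\le2m(\sigma_j)\le2k$. For
$1\le j<J'$ we have $\sigma_{j+1}\ge K^2\sigma_j$, and so
\begin{align*}
m(\sigma_j)&\le n_{j+1}+\sigma_jw(S_{j+1})\le n_{j+1}+1/2,\\
m(\sigma_{j+1})&\ge n_j(1-e^{-K^2})+3\ge n_j+5/2 .
\end{align*}
Hence $n_j+1\le\ell$ for $j<J'$, and $n_{j+2}\ge n_j+2$ for $j\le J'-2$.

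Fix $j$ with $3\le j\le J'-3$. We apply Lemma~\ref{lm:cross} with
\[
s=n_j,\qquad s'=n_{j+2}+1,\qquad B=S_{j+1},\qquad t=L\sigma_{j+1}.
\]
At draw number $s$ some element heavier than $1/\sigma_j$ is still available, so
$P(X_s\in B)\le\sigma_jw(S_{j+1})\le e/K$. Next consider the event that, by time
$t$, every element of $S\setminus B$ has rung and no element of $S_{j+2}$ has.
It fails with probability at most $2ke^{-L}+eL/K=O(1/L)$. When it holds,
$N(t)\le n_{j+2}$, so $\tau_{s'}>t$ and $X_{s'}\in B$. Thus every coupling
rewrites at least $\varphi(\sigma_{j+1})/2$ slots of $(s,s']$ in expectation.

The intervals for indices $j$ that agree modulo $4$ are disjoint. This accounts
for all but at most five terms of the sum in (\ref{eq:sparse}), and each of
those is at most $\varphi(t^*)$. So (\ref{eq:sparse}) is $O(\ln K)\cdot\OPT$.

\medskip\noindent\emph{Step 4: the cost of times after $t^*$.}
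Write $t=yt^*$ with $y\ge1$. By concavity $\varphi(t)\le y\varphi(t^*)$, and
$Q(t)\le2^{1-y}$. We use Lemma~\ref{lm:rate}(i).

Suppose that $t^*$ is sparse. By (\ref{eq:block}), the range $y\le K^2$
contributes $O(\ln K)\varphi(t^*)$. Since $H(t)\le K/t^*$, the rest contributes
at most $C\varphi(t^*)K\int_{K^2}^\infty y2^{-y}dy=O(\varphi(t^*))$.

Suppose that $t^*$ is dense. Then $\mu(t)\le L/t^*$ for all $t\ge t^*$. With
$t'=t^*(1+1/L)$, the range $[t^*,t']$ contributes $O(\varphi(t^*))$. By
(\ref{eq:growth}) and Lemma~\ref{lm:facts}(b),
$m(t')-(\ell-1)\ge M(t^*)/(eL)$, while $\mathrm{Var}\,N(t')\le2M(t^*)$.
Chebyshev's inequality gives $Q(t')\le2e^2L^2/K=2e^2/L^2$. For $t\ge t'$ it
follows that $Q(t)\le\sqrt{Q(t')Q(t)}\le C\,2^{-y/2}/L$. These times contribute
at most $C\varphi(t^*)\int_1^\infty y2^{-y/2}dy=O(\varphi(t^*))$.

In both cases Lemma~\ref{lm:facts}(a) completes the proof. \qed
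\end{proof}

\subsection{Discussion}

When the array holds a full ranking, the method also handles deletions. Each
step in the proof of Lemma~\ref{lm:correct} is reversible. Applying the steps to
a ranking of $T$ in the opposite order, and then removing $a$, produces the same
joint distribution of $(X,Y)$. A deletion therefore has the same expected cost
as the corresponding insertion.

Our lower bounds on $\OPT$ use only the distribution of each single slot. They
hold even against algorithms that get these $k$ distributions right and their
joint distribution wrong.

We have not determined whether the factor $\log\log k$ in
Theorem~\ref{th:instance} is necessary, either for the Lazy Cascade or for other
algorithms with $O(k)$ memory. It would also be interesting to find the least
number of rewrites for a sliding window.

\end{document}
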